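\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Fp}{\mathbb F_p}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\SD}{SD}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Tr}{Tr}

\title{Symmetric Leakage from Shamir Secret Sharing over Prime Fields:\\
Gowers Uniformity from Multiplicative Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic-residue leakage is known to be exceptionally harmless to Shamir
secret sharing. We ask whether its symmetry alone accounts for this, and
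show that it does. Fix $c>0$. Consider $n$ parties and threshold
$k\ge\max\{3,cn\}$ over a prime field $\Fp$ with $p>n$, and let
$\Gamma\le\Fp^*$ have order $g$. For a constant $\eta_c>0$ we prove the
following.
\begin{itemize}
\item If each share leaks at most $\eta_c\log_2g$ bits through any
  $\Gamma$-invariant map, the distinguishing advantage is at most
  $g^{-\eta_cn}$. For $g=p^{\Omega(1)}$, a constant fraction of every share
  may leak.
\item If the secret $s$ is uniform and arbitrary local maps leak at most
  $\eta_c\log_2g$ bits in total, then $s^g$ is $g^{-\eta_c}$-close to
  independent of the leakage.
\end{itemize}
Over binary fields the first statement fails below threshold rate half,
already for one bit.

Both results come from a theorem on Gowers norms. Every $\Gamma$-invariant
function on $\Fp$ with mean zero and modulus at most one has $U^t$ norm at
most $5g^{-K^{-t}}$, for an absolute constant $K$. No relation between $g$
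and $p$ is assumed. The proof uses neither character sums nor nilsequences.
It is an induction on functions that are positive definite in each variable
separately.
\end{abstract}

\section{Introduction}

In Shamir's scheme~\cite{Sha79}, $n$ parties hold values of a random
polynomial of degree below $k$, and the secret is its value at zero. Local
leakage resilience~\cite{BDIR18} asks that the secret stay hidden from an
adversary who sees $m$ bits computed from each share separately. Over prime
fields, much is now known for small $m$. Nguyen~\cite{Ngu26} and Sun and
Wootters~\cite{SW26} brought the threshold for one bit below $n/2$. Zhang,
Wang, and Kong~\cite{ZWK26} then reached $k\ge cn$ for every constant $c>0$.
At fixed rates above half, $\Omega(\log n)$ bits may leak~\cite{Ngu26}. For
arbitrary maps this order is final: an attack of Boudgoust and
Simkin~\cite{BS26} needs only $\log_2k+O(1)$ bits per share, however long the
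shares are.

Some maps are far less harmful than the worst case. Suppose each party
reveals whether its share is a square. At every constant rate the advantage
is then $p^{-\Omega(n)}$~\cite{Ngu26}, whereas the best one-bit attack
achieves $e^{-\Theta(n)}$. The proof rests on Weil's bound for character
sums. But this map also has a much simpler feature: multiplying the share by
a nonzero square does not change the output.
\begin{quote}\itshape
Is quadratic-residue leakage harmless because of its arithmetic, or merely
because it is symmetric?
\end{quote}

Assume only that $\tau(\gamma x)=\tau(x)$ for all $\gamma$ in a subgroup of
order $g$. If $g$ is about $p^{0.01}$, or about $\log p$, the adversary
chooses $\tau$ freely on a huge number of cosets, and expanding it in
multiplicative characters gives nothing. Above rate half, Parseval's identity
still shows that symmetry helps, over any finite field. Below half, symmetry
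can be useless: over binary fields, one highly symmetric bit per share breaks
the scheme (Proposition~\ref{prop:binary}). A positive answer must therefore
use the primality of $p$.

\emph{Summary of our results.} Over prime fields, $g$ symmetries allow
$\Omega(\log g)$ leaked bits per share at every constant rate. The symmetry
can also be placed on the secret, and it then protects against arbitrary
local maps.

\subsection{Our contributions}

Throughout, $p>n\ge k$, $p$ is prime, and the evaluation points
$\alpha_1,\ldots,\alpha_n\in\Fp^*$ are distinct and otherwise arbitrary. A
secret $s$ is shared as $(P(\alpha_i))_{i=1}^n$, where $P$ is uniform among
polynomials of degree below $k$ with $P(0)=s$. Party $i$ leaks
$\tau_i(P(\alpha_i))\in\{0,1\}^m$. The maps may be randomized, with
independent coins. The scheme is \emph{$\eps$-resilient} to a class of maps
if, for every tuple from the class, the joint leakages for any two secrets
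are within statistical distance $\eps$.

\begin{definition}[Symmetric leakage]
A map $\tau$ is \emph{$g$-symmetric} if there are a center $x_0\in\Fp$ and a
subgroup $\Gamma\le\Fp^*$ of order at least $g$ such that
$\tau(x_0+\gamma x)$ and $\tau(x_0+x)$ have the same distribution for all
$x\in\Fp$ and $\gamma\in\Gamma$. The center and the subgroup may differ
between parties.
\end{definition}

We use the following constants, which we have not tried to optimize:
\[
  K=14000,\qquad \eta_c=\frac{c}{24}\,K^{-\lceil4/c\rceil}\quad(0<c\le1).
\]

\paragraph{Symmetry on the shares.} The first theorem answers the question
above.

\begin{theorem}[Symmetric leakage]\label{thm:shares}
Let $k\ge\max\{3,cn\}$ and $1\le m\le\eta_c\log_2g$. Then $(n,k)$-Shamir
sharing over $\Fp$ is $g^{-\eta_cn}$-resilient to $g$-symmetric $m$-bit local
leakage.
\end{theorem}

For large $p$, the case $g=(p-1)/2$ recovers Nguyen's bound for affinely
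shifted quadratic residues, with a smaller constant. The theorem also covers
every $m$-bit function of $x^g$ when $g\mid p-1$. It covers an arbitrary
$m$-bit map as well, if the share is first multiplied by a hidden random
element of $\Gamma$.

For $g\ge p^\delta$ the number of bits is $\Omega_{c,\delta}(\log p)$, which
is best possible up to the constant. Nguyen obtains such a leakage rate for
all but an $\exp(-\Omega(\sqrt p))$ fraction of maps. Symmetric maps are
rarer than that, so his guarantee does not apply to them. For every
nontrivial subgroup, our error bound is optimal up to the constant in the
exponent (Proposition~\ref{prop:error}). We do not determine the optimal
number of bits when $g=p^{o(1)}$.

\paragraph{Symmetry on the secret.} Arbitrary maps learn something about the
secret from $O(\log n)$ bits per share. The next theorem identifies a large
part of a long secret that remains hidden well beyond that point.

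\begin{theorem}[Arbitrary leakage and a power of the secret]\label{thm:secret}
Let $k\ge\max\{2,cn\}$ and $g\mid p-1$. Share a uniform $s\in\Fp$, and let
$Y$ be the output of arbitrary local maps whose output lengths sum to $L$,
where $1\le L\le\eta_c\log_2g$. If $U\in\Fp$ is uniform and independent of
$Y$, then
\[
  \SD\bigl((s^g,Y),(U^g,Y)\bigr)\le g^{-\eta_c}.
\]
\end{theorem}

If $g$ is about $p^\delta$, then $s^g$ keeps a $1-\delta$ fraction of the
entropy of $s$ and withstands $\Omega_{c,\delta}((\log p)/n)$ bits per share.
This exceeds $\log n$ once $\log p$ is much larger than $n\log n$. For proper
subgroups and suitable evaluation points, the total of $\Theta(\log g)$ bits
is optimal when $k\le(1-c)n$ and $\log g\ge n^2\log n$
(Proposition~\ref{prop:total}).

\paragraph{Invariant functions are Gowers uniform.} Our main technical result
does not mention secret sharing.

\begin{theorem}[Gowers norms of invariant functions]\label{thm:gowers}
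Let $\Gamma\le\Fp^*$ have order $g$. Let $f\colon\Fp\to\C$ satisfy $|f|\le1$,
$\E f=0$, and $f(\gamma x)=f(x)$ for all $x\in\Fp$ and $\gamma\in\Gamma$.
Then, for every $t\ge2$,
\[
  \|f\|_{U^t}\le5\,g^{-K^{-t}}.
\]
\end{theorem}

The bound does not involve $p$. Its exponent must decay exponentially in $t$:
the Legendre symbol has $U^t$ norm at least $(1-o(1))p^{-2^{-t}}$, as one
sees from the cubes with one side equal to zero. The theorem also gives an
asymptotic count, with polynomial error in $g$, of arithmetic progressions of
any fixed length in any union of cosets of $\Gamma$ (Corollary~\ref{cor:ap}).

\subsection{Technical overview}

Theorems~\ref{thm:shares} and~\ref{thm:secret} follow from
Theorem~\ref{thm:gowers} through the product inequality of~\cite{Ngu26}, so we
describe the proof of Theorem~\ref{thm:gowers}. For $t=2$ it is immediate:
each Fourier coefficient at a nonzero frequency is repeated $g$ times, so all
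of them are small. The usual way to reach larger $t$ is to pass to a
derivative $f(x+h)\overline{f(x)}$. This destroys the symmetry.

\emph{Step 1: Keep all derivatives together.} We study
\[
  W(h_1,\ldots,h_D)=\E_x\,\Delta_{h_1}\cdots\Delta_{h_D}f(x).
\]
This function is invariant under simultaneous dilation of its variables, and
its variance measures the growth from the $U^D$ norm to the $U^{D+1}$ norm.
We retain only one further property: $W$ is positive definite in each
variable separately. We show that every bounded function with these two
properties is nearly constant.

\emph{Step 2: Remove one variable.} We give four operations that replace two
variables $y,z$ by one and preserve both properties. By induction, their
outputs are nearly constant. It remains to prove a statement with no symmetry
in it: if $W$ depends noticeably on $z$, then one of the four outputs is
noticeably nonconstant.

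\emph{Step 3: Find a line.} Consider the pairs $(y,\xi)$ for which
$W(y,\cdot)$ has a large Fourier coefficient at $\xi$. As in Gowers's
work~\cite{Gow01}, they contain an additively structured set. In general such
a set is only locally linear, which is why nilsequences appear in inverse
theorems. Here, if the first output is nearly constant, a sumset of this set
is the graph of a function. If the second is nearly constant, that function
can be defined on all of $\Fp$. It is then additive, and hence linear because
$p$ is prime.

\emph{Step 4: Detect the line.} The third operation detects horizontal lines.
A line of slope $\lambda\ne0$ means that $W$ correlates with
$\exp(2\pi i\lambda yz/p)$. The fourth operation detects this by merging $y$
and $z$ into their product, on which $\gamma$ acts by a higher power.

\subsection{Related work}

\paragraph{Restricted leakage.} Nguyen~\cite{Ngu24} introduced Gowers norms
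into the study of local leakage. Our deduction of Theorem~\ref{thm:shares}
from a bound on these norms follows~\cite[Section~5]{Ngu26}; the new
ingredient is the bound. Protecting only a function of a random secret from
local leakage is also considered, for a different scheme, in~\cite{AESS26}.
For the Legendre symbol of the secret, Theorem~\ref{thm:secret} is essentially
the multiparty communication bound of Babai, Nisan, and Szegedy~\cite{BNS92},
which uses Weil's theorem.

\paragraph{Gowers norms and multiplicative structure.} Fouvry, Kowalski, and
Michel~\cite{FKM13} bound the $U^t$ norm of a nontrivial multiplicative
character by $O_t(p^{-2^{-t}})$. Expanding an invariant function in
characters then gives $O_t(\sqrt{p/g}\,p^{-2^{-t}})$. This is better than our
bound for very large subgroups, and trivial for $g\le p^{1-2^{1-t}}$.
Frantzikinakis and Host~\cite{FH17} prove that aperiodic multiplicative
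functions on the integers are Gowers uniform, using the inverse theorem
of~\cite{GTZ12}. We know of no earlier polynomial bound for small subgroups
and $t\ge3$.

\paragraph{Additive tools.} Playing the additive structure of a large
spectrum against its multiplicative invariance is the idea behind the
exponential sum bounds of Bourgain, Glibichuk, and Konyagin~\cite{BGK06}.
Lemma~\ref{lem:drc} is the dependent random choice argument from the
Balog--Szemer\'edi--Gowers theorem~\cite{Gow01,FS11}. The triple convolution
in Lemma~\ref{lem:cover} is the standard Fourier covering argument that goes
back to Bogolyubov~\cite{TV06}.

\paragraph{Organization.} Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:kernels} deduces Theorem~\ref{thm:gowers} from a statement in
two variables, which Section~\ref{sec:two} proves. Section~\ref{sec:leakage}
treats leakage, and Section~\ref{sec:limits} gives the three attacks.

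\section{Preliminaries}\label{sec:prelim}

\subsection{Fourier analysis and Gowers norms}

Averages over finite sets are uniform, and $\SD$ is half the $\ell_1$
distance. Put $e_p(x)=\exp(2\pi ix/p)$ and
$\widehat f(\xi)=\E_xf(x)e_p(-\xi x)$. A function on a finite abelian group
is \emph{positive definite} if its Fourier coefficients are nonnegative. On
$\Fp$ this class is closed under averages, products, convolutions, complex
conjugation, and dilations.

For $W\colon\Fp^D\to\C$, put $\Var W=\E|W-\E W|^2$ and
$\Inf_iW=\E|W-\E_iW|^2$, where $\E_i$ averages the $i$th variable. These are
the sums of $|\widehat W(\xi)|^2$ over $\xi\ne0$ and over $\xi_i\ne0$,
respectively. This gives the Efron--Stein inequality
$\Var W\le\sum_i\Inf_iW$.

With $\Delta_hf(x)=f(x+h)\overline{f(x)}$, the Gowers norms are defined by
\[
  \|f\|_{U^t}^{2^t}=\E_{x,h_1,\ldots,h_t}\Delta_{h_1}\cdots\Delta_{h_t}f(x).
\]
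They are unchanged when $f$ is translated.

\subsection{Averages over MDS codes}

A linear code of dimension $\kappa$ is \emph{MDS} if any $\kappa$ coordinates
of a uniform codeword are independent and uniform. The shares of $s$ are
uniform on the translate by $(s,\ldots,s)$ of an MDS code of dimension $k-1$.
For a uniform secret, $(s,P(\alpha_1),\ldots,P(\alpha_n))$ is uniform on an
MDS code of dimension $k$.

\begin{lemma}[Product inequality~{\cite[Section~5.1]{Ngu26}}, after~\cite{Man21}]\label{lem:product}
Let $X$ be uniform on an MDS code of dimension $\kappa$ over $\Fp$. Partition
the coordinates as $J\sqcup I_1\sqcup\cdots\sqcup I_t$, with $t\ge2$ and
$|J|+|I_a|\le\kappa$ for every $a$. If $|f_i|\le1$ for all $i$, then
\[
  \Bigl|\E\prod_if_i(X_i)\Bigr|\le\prod_{j\in J}\|f_j\|_{U^t}.
\]
\end{lemma}

\begin{proof}
For each $a$ there is a linear map $\pi_a$ from $\Fp^J$ to the code such that
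$\pi_a(u)$ equals $u$ on $J$ and vanishes on $I_a$. Add $\sum_a\pi_a(u_a)$ to
$X$, with independent uniform $u_a$, and then fix $X$. With
$F=\bigotimes_{j\in J}f_j$, the average takes the form
$\E_uF(X_J+u_1+\cdots+u_t)\prod_aG_a(u)$, where $|G_a|\le1$ and $G_a$ does not
depend on $u_a$. One application of Cauchy--Schwarz for each $a$ removes
$G_a$ and doubles $u_a$. The resulting bound is
$\|F\|_{U^t}=\prod_{j\in J}\|f_j\|_{U^t}$.
\end{proof}

\section{Gowers uniformity of invariant functions}\label{sec:kernels}

This section proves Theorem~\ref{thm:gowers} through a more general statement
that is suited to induction.

\begin{definition}[Kernels]
A \emph{kernel} is a function $W\colon\Fp^D\to\C$ with $|W|\le1$ that is
positive definite in each variable, for every fixing of the others. It is
\emph{$\Gamma$-invariant with total weight at most $N$} if there are positive
integers $d_1,\ldots,d_D$, with sum at most $N$, such that
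\[
  W(\gamma^{d_1}h_1,\ldots,\gamma^{d_D}h_D)=W(h_1,\ldots,h_D)
  \qquad\text{for all }\gamma\in\Gamma,\ h\in\Fp^D.
\]
\end{definition}

Put $M=7000$, so that $K=2M$.

\begin{theorem}[Invariant kernels are nearly constant]\label{thm:kernel}
Let $\Gamma\le\Fp^*$ have order $g$. If a kernel $W$ in $D\ge1$ variables is
$\Gamma$-invariant with total weight at most $N$, then
\[
  \Var W\le20D^2\,(N/g)^{M^{1-D}}.
\]
\end{theorem}

\subsection{Four ways to remove a variable}

For a kernel $W(h,y,z)$ with $h\in\Fp^{D-2}$ and $y,z\in\Fp$, define
\begin{align*}
  T_1W(h,z)&=\E_{y_1+\cdots+y_{72}=0}\prod_{i=1}^{72}W(h,y_i,z),\\
  T_2W(h,y)&=\E_z\bigl|\E_{y_1+y_2=y}W(h,y_1,z)W(h,y_2,z)\bigr|^2,\\
  T_3W(h,z)&=\E_yW(h,y,z),\\
  T_4W(h,u)&=\E_{y\ne0}W(h,y,u/y).
\end{align*}

\begin{lemma}[The operations preserve the hypotheses]\label{lem:closure}
Each $T_jW$ is a kernel in $D-1$ variables. If $W$ is $\Gamma$-invariant with
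total weight at most $N$, then so is each $T_jW$.
\end{lemma}

\begin{proof}
Each $T_jW$ is an average of products of values $W(h,y',z')$ and their
conjugates, at points $(y',z')$ that do not depend on $h$. It is therefore
bounded by one and positive definite in each coordinate of $h$. In the last
variable, $T_1W$ and $T_3W$ are averages of products of positive definite
functions, and $T_4W$ is an average of dilates of them. For $T_2W$, the inner
average is a convolution of two positive definite functions of $y$, and it is
multiplied by its conjugate.

Let $d$ and $d'$ be the weights of $y$ and $z$. Rescale the averaged
$y$-variables by $\gamma^d$ and the averaged $z$-variables by $\gamma^{d'}$.
This shows that $T_1W,\ldots,T_4W$ are invariant when their last variable has
weight $d'$, $d$, $d'$, and $d+d'$, respectively.
\end{proof}

The next proposition says that the four operations cannot all miss the
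dependence on $z$. It assumes no invariance. We prove it in
Section~\ref{sec:two}.

\begin{proposition}[Two variables]\label{prop:two}
Every kernel $W(y,z)$ on $\Fp^2$ satisfies
\[
  \Inf_zW\le2\Bigl(\frac1p+\sum_{j=1}^4\Var T_jW\Bigr)^{1/M}.
\]
\end{proposition}

\subsection{The induction}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
We may assume $N\le g$, since $\Var W\le1$. Let $D=1$. The coefficients
$\widehat W(\xi)$ are nonnegative and sum to $W(0)\le1$. They are constant on
cosets of $\{\gamma^{d_1}:\gamma\in\Gamma\}$, a group of order at least
$g/N$. Hence $\widehat W(\xi)\le N/g$ for $\xi\ne0$, and
$\Var W=\sum_{\xi\ne0}\widehat W(\xi)^2\le N/g$.

Let $D\ge2$, and put $\theta=(N/g)^{M^{2-D}}$, so that $\theta\ge1/p$. By
Lemma~\ref{lem:closure} and induction,
\[
  \E_h\Var\bigl(T_jW(h,\cdot)\bigr)\le\Var T_jW\le20D^2\theta.
\]
Apply Proposition~\ref{prop:two} to $W(h,\cdot,\cdot)$ and average over $h$.
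Jensen's inequality gives
\[
  \Inf_DW\le2\,(100D^2\theta)^{1/M}\le20D\,\theta^{1/M}.
\]
Reordering the variables gives the same bound for every $\Inf_iW$. The
Efron--Stein inequality completes the step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gowers}]
Put $W_D(h)=\E_x\Delta_{h_1}\cdots\Delta_{h_D}f(x)$. The operators
$\Delta_{h_i}$ commute. Thus, as a function of any one $h_i$, $W_D$ has the
form
\[
  \E_xF(x+h_i)\overline{F(x)}=\sum_\xi|\widehat F(\xi)|^2e_p(\xi h_i).
\]
So $W_D$ is a kernel. Substituting $\gamma x$ for $x$ shows that it is
$\Gamma$-invariant with all weights equal to one.

Write $u_D=\|f\|_{U^D}^{2^D}\in[0,1]$. Then $\E W_D=u_D$ and
$\E|W_D|^2=u_{D+1}$, so
\[
  u_{D+1}=u_D^2+\Var W_D\le u_D+\Var W_D.
\]
Since $u_1=|\E f|^2=0$, Theorem~\ref{thm:kernel} gives
\[
  u_t\le\sum_{D<t}20D^2(D/g)^{M^{1-D}}\le20t^4g^{-M^{-t}}.
\]
Take $2^t$-th roots, and note that $(20t^4)^{2^{-t}}\le5$ for $t\ge2$.
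\end{proof}

\begin{corollary}[Progressions in unions of cosets]\label{cor:ap}
Let $A\subseteq\Fp$ have density $\delta$ and be invariant under a subgroup of
$\Fp^*$ of order $g$. For $3\le\ell\le p$,
\[
  \Bigl|\Pr_{x,d}\bigl[x,x+d,\ldots,x+(\ell-1)d\in A\bigr]-\delta^\ell\Bigr|
  \le5\ell\,g^{-K^{1-\ell}}.
\]
\end{corollary}

\begin{proof}
The progressions form an MDS code of dimension two. Replace the $\ell$ copies
of $\one_A$ by $\delta$ one at a time. By Lemma~\ref{lem:product} with
singleton parts, each replacement changes the average by at most
$\|\one_A-\delta\|_{U^{\ell-1}}$. Now apply Theorem~\ref{thm:gowers}.
\end{proof}

\section{Kernels in two variables}\label{sec:two}

This section proves Proposition~\ref{prop:two}. Fix a kernel $W(y,z)$ and
write $\Inf_zW=2\eps$. Then $\eps\le1/2$, and we may assume $\eps>0$. Suppose
that the proposition fails, so that $1/p+\sum_j\Var T_jW<\eps^{7000}$. By
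Parseval's identity,
\begin{equation}\label{eq:flat}
  \frac1p<\eps^{3500},\qquad
  |\widehat{T_jW}(a)|<\eps^{3500}\quad\text{for all }a\ne0\text{ and }1\le j\le4.
\end{equation}
We derive a contradiction. Numerical constants are absorbed into powers of
$\eps$ using $\eps\le1/2$.

\subsection{The partial Fourier transform}

On $G=\Fp^2$ we give each point mass $1/p$. Thus $\mu(S)=|S|/p$,
$\int u=p^{-1}\sum_{x\in G}u(x)$, and $(u*v)(x)=\int u(x')v(x-x')\,dx'$.
Define
\[
  w(y,\xi)=\E_zW(y,z)e_p(-\xi z),
\]
and let $w_j$ be the convolution of $j$ copies of $w$. Since the Fourier
transform turns products into convolutions,
\begin{equation}\label{eq:wj}
  w_j(y,\xi)=\E_z\,e_p(-\xi z)\,\E_{y_1+\cdots+y_j=y}\prod_{i=1}^jW(y_i,z).
\end{equation}

Positive definiteness in $z$ gives $w\ge0$ and $\sum_\xi w(y,\xi)=W(y,0)\le1$.
Hence $w\le1$, and $\int w_j\le1$ for every $j$.

Positive definiteness in $y$ writes each $W(\cdot,z)$ as a nonnegative
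combination of characters. Therefore $w=\sum_\chi c_\chi\chi$, where $\chi$
ranges over the characters of $G$, $c_\chi\ge0$, and
$\sum_\chi c_\chi=w(0)\le1$. As $w$ is real, it is even. For every nonempty
$Z\subseteq G$, Cauchy--Schwarz gives
\begin{equation}\label{eq:pd}
  \E_{x,x'\in Z}\,w(x-x')=\sum_\chi c_\chi\bigl|\E_{x\in Z}\chi(x)\bigr|^2
  \ge\bigl(\E_{x\in Z}\,w(x)\bigr)^2.
\end{equation}

Let
\[
  S=\{(y,\xi):\xi\ne0,\ w(y,\xi)\ge\eps\}.
\]
By Parseval's identity, the integral of $w^2$ over $\xi\ne0$ is $2\eps$. The
points with $w<\eps$ contribute at most $\eps$. Together with $w\le1$ and
$\int w\le1$, this gives $\eps\le\mu(S)\le\eps^{-1}$. For $Z\subseteq S$, the
right side of~\eqref{eq:pd} is at least $\eps^2$.

\subsection{A set whose differences are all popular}

\begin{lemma}[Dependent random choice]\label{lem:drc}
There is a set $A\subseteq S$ with $\mu(A)\ge\eps^6$ such that
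$w_4\ge\eps^{42}$ on $A-A$.
\end{lemma}

\begin{proof}
Join $x,x'\in S$, allowing loops, if $w(x-x')\ge\eps^3$. By~\eqref{eq:pd}, at
least an $\eps^2-\eps^3\ge\eps^3$ fraction of the ordered pairs are joined.
Call an ordered pair \emph{bad} if it has fewer than $\eps^{11}|S|$ common
neighbors.

Let $H$ be the neighborhood of a uniform vertex, and let $\beta$ count the bad
pairs in $H$. Then $\E|H|^2\ge\eps^6|S|^2$ and
$\E\beta\le\eps^{11}|S|^2\le\eps^6|S|^2/32$. So we can fix $H$ with
$|H|^2-16\beta\ge\eps^6|S|^2/2$. In particular, $\mu(H)\ge\eps^5$ and
$\beta\le|H|^2/16$.

Let $A$ consist of the elements of $H$ with at most $|H|/4$ bad partners in
$H$. Then $|A|\ge3|H|/4$, so $\mu(A)\ge\eps^6$. If $(a,b)$ is not bad, then
\[
  w_2(a-b)=\int w(a-x)w(x-b)\,dx\ge\eps^{11}\mu(S)\,\eps^6\ge\eps^{18}.
\]
For $a,a'\in A$, at least half of the $b\in H$ form a bad pair with neither.
Hence $w_4(a-a')\ge\frac12\mu(H)\eps^{36}\ge\eps^{42}$.
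\end{proof}

We have no control over the first coordinates of the points of $A$; they
might lie in a short interval. We therefore enlarge $A$ using $w$ itself. Put
\[
  v=\one_A*w,\qquad B=\{x\in G:v(x)\ge\eps^{72}\}.
\]
Note that $0\le v\le1$ and $\int v\le\mu(A)\le\eps^{-1}$.

\begin{lemma}[The enlarged set]\label{lem:enlarge}
We have
\[
  \int_{G\setminus B}v^2\le\eps^{71},\qquad \int_Bv^2\ge\eps^{23},\qquad
  \mu(A\cap B)\ge\eps^{15}.
\]
Moreover, $w_6\ge\eps^{186}$ on $B-B$.
\end{lemma}

\begin{proof}
The first integral is at most $\eps^{72}\int v\le\eps^{71}$.
By~\eqref{eq:pd}, $\int_Av\ge\eps^2\mu(A)^2\ge\eps^{14}$. Cauchy--Schwarz
then gives $\int v^2\ge\eps^4\mu(A)^3\ge\eps^{22}$, and the second bound
follows. For the third,
\[
  \mu(A\cap B)\ge\int_{A\cap B}v\ge\eps^{14}-\eps^{72}\mu(A)\ge\eps^{15}.
\]
Finally, for $x,x'\in B$,
\[
  w_6(x-x')\ge\int_A\int_Aw(x-a)\,w_4(a-a')\,w(a'-x')\,da\,da'
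  \ge\eps^{42}v(x)v(x')\ge\eps^{186}.\qedhere
\]
\end{proof}

\subsection{Finding a line}

Write $rB$ for the $r$-fold sumset of $B$. The next lemma uses $T_1$, and the
one after it uses $T_2$.

\begin{lemma}[No vertical differences]\label{lem:graph}
If $(0,\xi)\in6B-6B$, then $\xi=0$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:enlarge} and $\int w_6\le1$ give $|B|\ge\eps^{15}p$ and
$|B-B|\le\eps^{-186}p$. Let $\mathcal E_r$ count the solutions of
$b_1+\cdots+b_r=b_{r+1}+\cdots+b_{2r}$ in $B$. Then $\mathcal E_1=|B|$ and
$\mathcal E_2\ge|B|^4/|B-B|$, so $\mathcal E_2/\mathcal E_1\ge\eps^{231}p^2$.
The formula
$\mathcal E_r=p^{-2}\sum_\chi\bigl|\sum_{b\in B}\chi(b)\bigr|^{2r}$ and
Cauchy--Schwarz show that $\mathcal E_{r+1}/\mathcal E_r$ is nondecreasing.
Hence
\[
  \mathcal E_6\ge\eps^{15}p\,(\eps^{231}p^2)^5=\eps^{1170}p^{11}.
\]

Let $x=\sum_{i=1}^{12}\pm x_i$ with $x_i\in B$, the first six signs being
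positive and the others negative. Each solution counted by $\mathcal E_6$
gives a different representation $x=\sum_i\pm(x_i-b_i)$ as an ordered sum of
twelve elements of $B-B$. Since $w_{72}$ is the convolution of twelve copies
of $w_6$,
\[
  w_{72}(x)\ge p^{-11}\mathcal E_6\,\eps^{12\cdot186}\ge\eps^{3402}.
\]
By~\eqref{eq:wj}, $w_{72}(0,\xi)=\widehat{T_1W}(\xi)$. So~\eqref{eq:flat}
rules out $x=(0,\xi)$ with $\xi\ne0$.
\end{proof}

\begin{lemma}[Every first coordinate occurs]\label{lem:cover}
For every $y\in\Fp$ there is a $\xi$ with $(y,\xi)\in3B$.
\end{lemma}

\begin{proof}
Fix $a\in\Fp^*$. Put $\chi(y,\xi)=e_p(-ay)$ and
$R(d)=\int w(x)w(x+d)\chi(x)\,dx$. Expanding the square and using that $w$ is
even, we get
\[
  \int|R|^2=\iint w(x)w(x')\,\chi(x-x')\,w_2(x-x')\,dx\,dx'
  =\int w_2^2\,\chi=\widehat{T_2W}(a).
\]
The last equality holds because $\sum_\xi w_2(y,\xi)^2=T_2W(y)$,
by~\eqref{eq:wj} and Parseval's identity. Next expand $v^2$ and apply
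Cauchy--Schwarz in $b'$. By~\eqref{eq:flat},
\[
  \Bigl|\int v^2\chi\Bigr|
  =\Bigl|\int_A\int_A\chi(b)R(b-b')\,db'\,db\Bigr|
  \le\mu(A)^{3/2}\Bigl(\int|R|^2\Bigr)^{1/2}\le\eps^{71}.
\]

Let $\rho(y)=\sum_\xi v(y,\xi)^2\one_B(y,\xi)$. By Lemma~\ref{lem:graph}, at
most one term is nonzero, so $0\le\rho\le1$. We have
$\widehat\rho(a)=\int_Bv^2\chi$. Lemma~\ref{lem:enlarge} therefore gives
$\widehat\rho(0)\ge\eps^{23}$ and
$|\widehat\rho(a)|\le2\eps^{71}\le\eps^{70}$ for $a\ne0$. Since
$\sum_a|\widehat\rho(a)|^2\le1$, every $y$ satisfies
\[
  \E_{y_1+y_2+y_3=y}\,\rho(y_1)\rho(y_2)\rho(y_3)
  =\sum_a\widehat\rho(a)^3e_p(ay)\ge\eps^{69}-\eps^{70}>0.
\]
Thus $y$ is a sum of three first coordinates of points of $B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Fix $b_0\in B$ and let $\Lambda=3B-(b_0+b_0+b_0)$, which contains $B-b_0$.
Both $\Lambda-\Lambda$ and $\Lambda+\Lambda-\Lambda$ lie in $6B-6B$. By
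Lemmas~\ref{lem:graph} and~\ref{lem:cover}, $\Lambda$ is the graph of a
function $\phi\colon\Fp\to\Fp$ with $\phi(y)+\phi(y')=\phi(y+y')$ for all
$y,y'$. As $p$ is prime, $\phi(y)=\lambda y$ for some $\lambda$. Hence
$A'=A\cap B$ lies on a line $\xi=\lambda y+\lambda'$. Recall that
$A'\subseteq S$ and $\mu(A')\ge\eps^{15}$.

Suppose $\lambda=0$. Then $\lambda'\ne0$ by the definition of $S$, and
\[
  \widehat{T_3W}(\lambda')=\E_yw(y,\lambda')\ge\eps\,\mu(A')\ge\eps^{16}.
\]

Suppose $\lambda\ne0$. By~\eqref{eq:pd}, some $a'\in A'$ satisfies
$\sum_{a\in A'}w(a-a')\ge\eps^2|A'|$. The differences $a-a'$ are distinct
points of the line $\xi=\lambda y$, so $\E_yw(y,\lambda y)\ge\eps^{17}$.
Substituting $u=yz$ gives
\[
  \widehat{T_4W}(\lambda)=\E_{y\ne0}\,w(y,\lambda y)
  \ge\eps^{17}-\frac1p\ge\eps^{18}.
\]
Both cases contradict~\eqref{eq:flat}.
\end{proof}

\section{Leakage resilience at constant threshold rate}\label{sec:leakage}

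Put $t=\lceil4/c\rceil$, $\sigma=K^{-t}$, and $\eta=\eta_c=c\sigma/24$.

\subsection{Symmetric leakage}

We prove the bound for all MDS codes over $\Fp$. Write $\tau(x)$ for
$(\tau_i(x_i))_{i=1}^n$.

\begin{theorem}[MDS codes under symmetric leakage]\label{thm:code}
Let $k\ge\max\{3,cn\}$ and $1\le m\le\eta\log_2g$. Let $X$ be uniform on a
translate of an MDS code in $\Fp^n$ of dimension $k-1$, and let $U$ be uniform
on $\Fp^n$. For all $g$-symmetric $m$-bit maps $\tau_1,\ldots,\tau_n$,
\[
  \SD\bigl(\tau(X),\tau(U)\bigr)\le\tfrac12\,g^{-\eta n}.
\]
\end{theorem}

\begin{proof}
Translating the input of a map only moves its center, so we may take $X$
uniform on the code itself. Put $\nu_i(b)=\Pr[\tau_i(U_i)=b]$ and
$f_{i,b}(x)=\Pr[\tau_i(x)=b]-\nu_i(b)$. These functions have mean zero and
modulus at most one. After a translation, each is invariant under a subgroup
of order at least $g$. The hypothesis on $m$ gives $2\le2^m\le g^\eta$, so
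Theorem~\ref{thm:gowers} yields
\[
  \|f_{i,b}\|_{U^t}\le5g^{-\sigma}\le g^{3\eta-\sigma}\le g^{-\sigma/2}.
\]

For an output $b=(b_1,\ldots,b_n)$, expanding the product gives
\[
  \Pr[\tau(X)=b]-\Pr[\tau(U)=b]
  =\sum_{\emptyset\ne I\subseteq\{1,\ldots,n\}}\ \prod_{i\notin I}\nu_i(b_i)
   \cdot\E\prod_{i\in I}f_{i,b_i}(X_i).
\]
The terms with $|I|<k$ vanish by independence. For $|I|\ge k$, choose
$J\subseteq I$ of size $q=\lfloor(k-1)/2\rfloor$. Since $q\ge k/4\ge cn/4$,
the coordinates outside $J$ can be split into $t$ sets of size at most $q$.
Apply Lemma~\ref{lem:product}, with the constant function one outside $I$. It
bounds the expectation by $g^{-\sigma q/2}\le g^{-3\eta n}$. Summing over $b$
and $I$,
\[
  2\SD\bigl(\tau(X),\tau(U)\bigr)\le g^{-3\eta n}\sum_I2^{m|I|}
  =g^{-3\eta n}(1+2^m)^n\le g^{-\eta n}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:shares} follows by applying this to the shares of two secrets
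and using the triangle inequality.

\subsection{Arbitrary leakage}

\begin{proof}[Proof of Theorem~\ref{thm:secret}]
Choose a set $Z$ such that the statistical distance equals
$\Pr[(s^g,Y)\in Z]-\Pr[(U^g,Y)\in Z]$. For an output $b$, put
\[
  f_b(x)=\one[(x^g,b)\in Z]-\Pr[(U^g,b)\in Z].
\]
This function has mean zero and modulus at most one, and it is invariant
under the subgroup of order $g$. The distance equals
\[
  \sum_b\E\Bigl[f_b(s)\prod_{i=1}^n\varphi_{i,b_i}(P(\alpha_i))\Bigr],
  \qquad\text{where }\varphi_{i,b_i}(x)=\Pr[\tau_i(x)=b_i].
\]
Since $k-1\ge cn/2$, the shares can be split into $t$ sets of size at most
$k-1$. Apply Lemma~\ref{lem:product} to the code of dimension $k$ that includes
the secret, with $J$ the coordinate of the secret. Each of the $2^L$ terms is
at most $\|f_b\|_{U^t}\le5g^{-\sigma}$. As $2\le2^L\le g^\eta$, the sum is at
most $g^{4\eta-\sigma}\le g^{-\eta}$.
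\end{proof}

\section{Limits of symmetry}\label{sec:limits}

\subsection{Binary fields below half}

Our first attack applies the trace leakage of Guruswami and
Wootters~\cite{GW16} to the norm of each share.

\begin{proposition}[Failure over binary fields]\label{prop:binary}
Let $q>n\ge2k-1$ with $q$ a power of two. Consider Shamir sharing over
$\mathbb F_{q^2}$ with evaluation points in $\mathbb F_q^*$. There are one-bit
maps, invariant under a multiplicative subgroup of order $q+1$, that
distinguish two secrets perfectly.
\end{proposition}

\begin{proof}
Let $\bar P$ be obtained by raising the coefficients of $P$ to the power $q$.
For $\alpha\in\mathbb F_q$ we have $P(\alpha)^{q+1}=(P\bar P)(\alpha)$, and
$\deg P\bar P<n$. Interpolation gives fixed $\lambda_i\in\mathbb F_q$ with
$s^{q+1}=\sum_i\lambda_iP(\alpha_i)^{q+1}$. Let
$\tau_i(x)=\Tr(\lambda_ix^{q+1})$, where $\Tr$ is the trace from $\mathbb F_q$
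to $\mathbb F_2$. These maps are invariant under $\{\gamma:\gamma^{q+1}=1\}$.
The leaked bits sum to $\Tr(s^{q+1})$, which takes both values as $s$ varies.
\end{proof}

The step of our proof that breaks here is the one asserting that additive
maps are linear.

\subsection{The error bound}

The second attack is a symmetrized form of the parity-of-parities
attack~\cite{MNPSW21}.

\begin{proposition}[A one-bit invariant attack]\label{prop:error}
Let $p$ be odd and let $\Gamma\le\Fp^*$ have order $g$. For every choice of
evaluation points, some $\Gamma$-invariant one-bit maps distinguish two
secrets with statistical distance at least $\frac12(2g)^{-k}$.
\end{proposition}

\begin{proof}
Let $r(x)=\E_{\gamma\in\Gamma}\cos(2\pi\gamma x/p)$. Let $f(x)=1$ if
$r(x)\ge0$, and $f(x)=-1$ otherwise. Then $f$ is $\Gamma$-invariant, so
\[
  \operatorname{Re}\widehat f(1)=\E[fr]=\E|r|\ge\E r^2\ge\frac1{2g}.
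\]
Write $s=\sum_{i\le k}\lambda_iP(\alpha_i)$ with nonzero Lagrange
coefficients. Party $i\le k$ leaks $f(\lambda_ix)$, and the other parties leak
a constant. Let $F(s)$ be the expected product of the $k$ signs. For a uniform
secret the first $k$ shares are independent and uniform, so
$\widehat F(1)=\widehat f(1)^k$. Hence $|F(s)-F(0)|\ge(2g)^{-k}$ for some $s$.
This difference is at most twice the statistical distance.
\end{proof}

\subsection{The total leakage}

The last attack follows the interval-based repair schemes of Con and
Tamo~\cite{CT22}.

\begin{proposition}[An attack on $s^g$]\label{prop:total}
Let $2\le k<n$ and $p\ge10n$, and let $g\le p/2$ divide $p-1$. There are
evaluation points and local maps with $\frac{\log_2g}{n-k+1}+O(n\log n)$ bits
per share for which the distance in Theorem~\ref{thm:secret} is at least
$1/4$.
\end{proposition}

\begin{proof}
Put $\beta=\lceil(4g)^{1/(n-k+1)}\rceil\le\sqrt{2p}+1$, and take
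$\alpha_i=\beta+i<p$ for $1\le i\le n$. Set $\alpha_0=0$ and
$u_i=\prod_{j\ne i}(\alpha_i-\alpha_j)^{-1}$, with indices from $0$ to $n$.
Every polynomial $Q$ of degree below $n$ satisfies
$\sum_{i=0}^nu_iQ(\alpha_i)=0$. Taking $Q=(X-\beta)^jP$ gives
\[
  \sum_{i=1}^ni^j\,u_iP(\alpha_i)=-(-\beta)^ju_0s\qquad(0\le j\le n-k).
\]
Let $m=\lceil\log_2(2\beta n^n)\rceil$. Party $i$ leaks
$\lfloor2^mx/p\rfloor$, where $x\in\{0,\ldots,p-1\}$ represents
$u_iP(\alpha_i)$.

Suppose that $s$ and $s'$ can produce the same leakage. Put
$\theta=u_0(s-s')/p$ modulo one, and let $\|\cdot\|$ denote distance to the
nearest integer. The displayed identity gives
$\|\beta^j\theta\|\le n^n2^{-m}\le1/(2\beta)$ for $0\le j\le n-k$. Whenever
$\|\theta'\|\le1/(2\beta)$, we have $\|\beta\theta'\|=\beta\|\theta'\|$. It
follows that $\|\theta\|\le1/(2\beta^{n-k+1})\le1/(8g)$.

So $Y$ confines $s^g$ to a set of at most $1+p/(4g)$ values. The independent
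variable $U^g$ lies in this set with probability at most $g/p+1/4\le3/4$.
\end{proof}

\begin{thebibliography}{MNPSW21}\small

\bibitem[AESS26]{AESS26} M.~Arzaki, M.~F. Esgin, A.~Sakzad, and R.~Steinfeld.
SEC: One-share everywhere-short secret sharing from lossless expanders.
arXiv:2611.16244, 2026.

\bibitem[BDIR18]{BDIR18} F.~Benhamouda, A.~Degwekar, Y.~Ishai, and T.~Rabin.
On the local leakage resilience of linear secret sharing schemes.
\emph{CRYPTO}, 2018.

\bibitem[BGK06]{BGK06} J.~Bourgain, A.~Glibichuk, and S.~Konyagin.
Estimates for the number of sums and products and for exponential sums in
fields of prime order. \emph{J. London Math. Soc.} 73, 2006.

\bibitem[BNS92]{BNS92} L.~Babai, N.~Nisan, and M.~Szegedy.
Multiparty protocols, pseudorandom generators for logspace, and time-space
trade-offs. \emph{J. Comput. System Sci.} 45, 1992.

\bibitem[BS26]{BS26} K.~Boudgoust and M.~Simkin, 2026. Result quoted as
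reported in~\cite{Ngu26}.

\bibitem[CT22]{CT22} R.~Con and I.~Tamo. Nonlinear repair of Reed--Solomon
codes. \emph{IEEE Trans. Inform. Theory} 68, 2022.

\bibitem[FH17]{FH17} N.~Frantzikinakis and B.~Host. Higher order Fourier
analysis of multiplicative functions and applications.
\emph{J. Amer. Math. Soc.} 30, 2017.

\bibitem[FKM13]{FKM13} \'E.~Fouvry, E.~Kowalski, and P.~Michel.
An inverse theorem for Gowers norms of trace functions over $\mathbf F_p$.
\emph{Math. Proc. Cambridge Philos. Soc.} 155, 2013.

\bibitem[FS11]{FS11} J.~Fox and B.~Sudakov. Dependent random choice.
\emph{Random Structures Algorithms} 38, 2011.

\bibitem[Gow01]{Gow01} W.~T. Gowers. A new proof of Szemer\'edi's theorem.
\emph{Geom. Funct. Anal.} 11, 2001.

\bibitem[GTZ12]{GTZ12} B.~Green, T.~Tao, and T.~Ziegler. An inverse theorem
for the Gowers $U^{s+1}[N]$-norm. \emph{Ann. of Math.} 176, 2012.

\bibitem[GW16]{GW16} V.~Guruswami and M.~Wootters. Repairing Reed--Solomon
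codes. \emph{STOC}, 2016.

\bibitem[Man21]{Man21} F.~Manners. True complexity and iterated
Cauchy--Schwarz. Preprint, 2021.

\bibitem[MNPSW21]{MNPSW21} H.~K. Maji, H.~H. Nguyen, A.~Paskin-Cherniavsky,
T.~Suad, and M.~Wang. Leakage-resilience of the Shamir secret-sharing scheme
against physical-bit leakages. \emph{EUROCRYPT}, 2021.

\bibitem[Ngu24]{Ngu24} H.~H. Nguyen. Towards breaking the half-barrier of
local leakage-resilient Shamir's secret sharing. \emph{CRYPTO}, 2024.

\bibitem[Ngu26]{Ngu26} H.~H. Nguyen. Local leakage resilience of Shamir secret
sharing: Below half threshold rate. arXiv:2610.17711, 2026.

\bibitem[Sha79]{Sha79} A.~Shamir. How to share a secret.
\emph{Comm. ACM} 22, 1979.

\bibitem[SW26]{SW26} Y.~Sun and M.~Wootters. Improved local leakage resilience
of Shamir secret sharing and worst-case optimal polynomial intersection.
arXiv:2610.12357, 2026.

\bibitem[TV06]{TV06} T.~Tao and V.~Vu. \emph{Additive Combinatorics}.
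Cambridge University Press, 2006.

\bibitem[ZWK26]{ZWK26} C.~Zhang, X.~Wang, and X.~Kong. Shamir's secret sharing
is locally leakage resilient at any positive reconstruction rate.
arXiv:2612.37095, 2026.

\end{thebibliography}
\end{document}
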